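# Exact Heavy-Traffic Loss Exponents for Energy Harvesting Nodes with Finite Memory and Battery over a Gaussian Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies of energy harvesting nodes with finite data storage usually treat the link as a pipe that reliably carries $C(e)$ units of data at power $e$. That rate requires long codes, and coding itself uses storage. We remove the pipe assumption. The node is any machine with $e^K$ memory states and a battery of size $M$. It streams data over a Gaussian channel to a receiver that has unlimited resources and knows the packet headers, if any. For bounded, short-range dependent data and energy arrivals, we find the exact exponent of the smallest loss probability in heavy traffic. Here the gap $\delta$ between capacity and data rate satisfies $\delta\to0$ and $\delta K/\ln K\to\infty$, and $M$ is proportional to $K$. Without feedback,
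$$-\ln p_{\rm loss}\sim 2\delta\,\min_{k\ge1}\frac{kK+C'M}{v_k},$$
where $C'$ is the slope of the capacity and $v_k$ solves an explicit quadratic recursion. Every $k$ is optimal for some ratio $M/K$. No battery, however large, lifts this exponent above $2\delta K/V$ to first order, where $V$ is the channel dispersion. We also find the exponents with output feedback and with a perfect forecast of packet sizes and harvest. Each helps exactly when $M/K$ exceeds the same explicit threshold.

## I. Introduction

A sensor that lives on harvested energy has two stores. Its battery absorbs fluctuations in the harvest, and its memory absorbs fluctuations in the data. A designer needs to know how large the two must be for a given reliability, and how far one can replace the other.

Srivastava and Koksal [1] studied this question with a queue served at the Shannon rate. In heavy traffic they obtained a tradeoff between the buffer overflow and battery underflow exponents of a constant-power scheme. Their model assumes that every slot is long enough for coding to remove the channel noise. A node with finite memory cannot code perfectly, however. The same memory must hold the waiting data and protect the data already sent. The storage limits of a node are therefore a joint problem of queueing, coding and energy management.

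In this paper we solve that problem at the level of exponents, for the Gaussian channel in heavy traffic and with bounded, short-range dependent arrivals. The converse covers every scheme that fits in the memory. Without feedback, the exponent is a piecewise linear function of memory and battery size with infinitely many pieces. The reason is that the node cannot see the noise. It must repeatedly spend energy against noise bursts that may not occur, and a burst can come after several such false alarms have drained the battery.

Several lines of work are related. Sharma et al. [2] and Castiglione and Matz [3] study energy management with an ideal rate-power function. Ozel and Ulukus [4] and Shaviv et al. [5] study capacity with infinite and finite batteries. Shenoy and Sharma [6] and Fong et al. [7] give finite-blocklength bounds with an infinite battery. In [4]–[7] the encoder's memory is unlimited.

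Reliability as a function of encoder memory is the subject of the Yudkin–Viterbi theory of trellis codes [8], [9], and Hellman [10] applied such codes to sources. The value $2\delta K/V$ is the near-capacity form of the classical trellis exponent, which assumes a constant data rate and power supply. Dispersion and moderate deviations are developed in [11], [12], for source-channel coding in [13], and for streaming with a deadline in [14]. Sahai [15] relates coding with feedback to queueing. None of these works has a battery.

We borrow random trellis codes from [8]–[10], threshold decoding from Shannon [16], and the change-of-channel argument from Haroutunian [17]. To our knowledge, the joint memory–battery laws, the converse with several windows, and the energy management rule that meets it are new.

Section II gives the model and the results without feedback. Section III treats feedback and forecasts, and describes the tradeoff between the two stores. Section IV evaluates the formulas and Section V concludes. The proofs are in the appendices.

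## II. Minimizing Data Loss With Finite Memory and Battery Constraints

### A. System Model and Problem Statement

Information is measured in nats. In slot $t\ge1$ the node receives a data symbol $U(t)$ from a finite alphabet $\mathcal U$, a header $T(t)$ from a finite alphabet, and energy $r(t)\ge0$. We call these the *inputs*. They are stationary, with law $P$. Given the sequences $T$ and $r$, the symbols $U(t)$ are independent with laws $P(\cdot\mid T(t))$. The amount of data arriving in slot $t$ is
$$a(t)=-\ln P(U(t)\mid T(t)).$$
Both $a(t)$ and $r(t)$ are bounded, with means $\lambda$ and $\mu>0$.

The node sends $X(t)\in\mathbb R$ and the receiver observes $Y(t)=X(t)+Z(t)$. The noise is i.i.d. standard Gaussian and independent of the inputs. The battery starts at a level in $[0,M]$ and must satisfy, almost surely,
$$X(t)^2\le B(t),\qquad B(t+1)=\min\{M,\;B(t)-X(t)^2+r(t)\}. \tag{1}$$

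The node has a memory $S(t)$ with at most $e^K$ values. A *scheme* consists of arbitrary maps
$$\big(X(t),S(t+1)\big)=f_t\big(S(t),T(t),U(t),r(t)\big) \tag{2}$$
and a receiver that forms estimates $\hat U(t)$ from the entire sequences $Y$ and $T$. Everything the node remembers, including its record of the battery level, is part of $S(t)$. The fixed maps $f_t$ are not charged to the memory. The objective is
$$p^*(K,M)=\inf_{\text{schemes}}\ \limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb P\big(\hat U(t)\ne U(t)\big).$$
This counts data dropped at the node and data decoded wrongly alike.

As in [1], we express short-range dependence through a log moment generating function. Let $\mathcal F_t$ be generated by the inputs up to slot $t$. We assume that there are a covariance matrix $\Gamma$ and a constant $c_0$ such that, for all $t,n$ and all $\theta\in\mathbb R^2$ with $|\theta|\le1/c_0$, almost surely
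$$\Big|\ln\mathbb E\Big[e^{\theta\cdot\sum_{i=t+1}^{t+n}(a(i)-\lambda,\;r(i)-\mu)}\,\Big|\,\mathcal F_t\Big]-\frac n2\,\theta^{\mathsf T}\Gamma\theta\Big|\le c_0(1+n|\theta|^3). \tag{3}$$
This holds when $(T,r)$ is i.i.d. By Perron–Frobenius theory it also holds when $(T,r)$ is a function of an irreducible finite Markov chain. Data and energy may be correlated.

Define the rate-power function, its slope at $\mu$, and the dispersion by
$$C(e)=\tfrac12\ln(1+e),\qquad C'=\frac1{2(1+\mu)},\qquad V=\frac{\mu(\mu+2)}{2(1+\mu)^2}.$$
The *heavy-traffic regime* is a sequence of systems with $K\to\infty$ and
$$\delta:=C(\mu)-\lambda\to0,\qquad N:=\delta K,\qquad N/\ln K\to\infty. \tag{4}$$
Along the sequence, $\mu$, $c_0$, $|\mathcal U|$ and the bounds on $a$ and $r$ are fixed, and $\Gamma$ converges. We write $\sigma^2$ for the limit of $(1,-C')\Gamma(1,-C')^{\mathsf T}$, the asymptotic variance of $a(t)-C'r(t)$, and assume $\sigma^2>0$.

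### B. An Asymptotically Optimal Scheme

Let $v_0=0$, and let $v_k$ be the larger root of
$$(v_k-\sigma^2)(v_k-v_{k-1})=Vv_k. \tag{5}$$
In particular $v_1=\sigma^2+V$. These numbers have the following meaning.

**Lemma 1.** *For $\alpha>0$ and $k\ge1$,*
$$\max\ \sum_{j=1}^k\big(\sigma\sqrt{i_j}+\sqrt{Vc_j}\big)^2=\alpha v_k,$$
*where the maximum is over $i_1,\dots,i_k\ge0$ with $c_j:=\alpha-i_1-\dots-i_j\ge0$. It is attained with all $i_j$ and $c_j$ positive.*

**Theorem 1.** *In the heavy-traffic regime, if $C'M/K\to b\in(0,\infty)$, then*
$$\lim\frac{-\ln p^*(K,M)}{\delta K}=\alpha_0(b):=2\min_{k\ge1}\frac{k+b}{v_k}.$$
*The limit is achieved with time-invariant maps and decoding delay $O(K/\delta)$.*

We sketch the proof; the details are in Appendices B and C. Measure the improbability of an event in units of $N$, and suppose that all events cheaper than $\alpha$ must be survived.

For the converse, take $k$ consecutive windows, and let the inputs be unfavorable in window $j$ at a cost $i_j$. A noise burst of cost $c_j$ in window $j$ is then still too likely to ignore. The node must supply enough energy to survive it. Since the node cannot tell whether the burst occurs, it pays in every window, although only one burst is charged to the error probability. The memory helps once per window and the battery helps only once in total. Lemma 1 then gives $\alpha v_k/2\le k+b$.

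For achievability, the node uses almost all of its memory as the state of a random trellis code. It measures how improbable its recent inputs have been and computes the largest noise burst that remains plausible. It keeps the battery nearly full, drawing only what is needed to survive that burst. Lemma 1 shows that the accumulated draw fits in the battery.

**Example 1 (Packet traffic).** Let $U(t)$ be a packet of $T(t)$ fair bits, so that $a(t)=T(t)\ln2$. If packet sizes and harvest are independent, with asymptotic variances $\bar\sigma_a^2$ and $\bar\sigma_r^2$, then $\sigma^2=\bar\sigma_a^2+C'^2\bar\sigma_r^2$. This is the traffic model of [1] with bounded arrivals. To first order in the regime of Theorem 1, a loss probability $p$ is attainable exactly when
$$kK+C'M\ \ge\ \frac{v_k}{2\delta}\ln\frac1p\qquad\text{for every }k\ge1.$$

### C. Basic Limits for Arbitrary Battery Sizes

The joint scheme of [1] is designed for $M/K\to\infty$. The next theorem covers that case and gives a ceiling for every battery size.

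**Theorem 2.** *In the heavy-traffic regime, for any sequence of finite battery sizes,*
$$\limsup\frac{-\ln p^*(K,M)}{\delta K}\le\frac2V.$$
*If $M/K\to\infty$, the limit exists and equals $2/V$.*

With a large battery, the constant-power scheme of [1, Theorem 4] has an overflow exponent approaching $2\delta K/\bar\sigma_a^2$. Theorem 2 shows that the best loss exponent is $2\delta K/V$, which does not depend on the burstiness of the data. If $\bar\sigma_a^2<V$, no node without feedback attains the prediction of the pipe model. If $\bar\sigma_a^2>V$, the optimal node exceeds it.

## III. Minimizing Data Loss With Feedback or a Forecast

### A. System Model and Problem Statement

We consider two ways of giving the node more information, with the memory constraint unchanged.

- With *feedback*, the update of $S(t+1)$ may also depend on $Y(t)$.
- With a *forecast*, the maps $f_t$ may also depend on the entire sequences $T$ and $r$. In this case we assume that $a(t)$ is a function of $T(t)$, as in Example 1.

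Let $p^*_{\rm fb}$ and $p^*_{\rm fc}$ denote the respective optimal loss probabilities.

### B. The Optimal Exponents

**Theorem 3.** *In the heavy-traffic regime, if $C'M/K\to b\in(0,\infty)$, then*
$$\lim\frac{-\ln p^*_{\rm fb}}{\delta K}=\alpha_{\rm fb}(b):=\frac{2(1+b)}{\sigma^2+V},$$
$$\lim\frac{-\ln p^*_{\rm fc}}{\delta K}=\alpha_{\rm fc}(b):=\min\Big\{\alpha_{\rm fb}(b),\frac2V\Big\}.$$

With feedback there are no false alarms, and the two stores act as one store of size $K+C'M$. A forecast reveals how improbable the inputs will be, but not the noise, so the ceiling of Theorem 2 remains. The proof is in Appendices B and C.

### C. The Tradeoff Between Memory and Battery

Define $b_0=0$ and
$$b_k=b_{k-1}+\frac{\sigma^2}{V}\Big(1-\frac{v_k}{v_{k+1}}\Big).$$

**Theorem 4.** *The exponents in Theorems 1 and 3 have the following properties.*

1. *The sequence $b_k$ increases strictly to infinity, and $\alpha_0(b)=2(k+b)/v_k$ on $[b_{k-1},b_k]$.*
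2. *If $b\le b_1$, the three exponents coincide. If $b>b_1$, then $\alpha_0(b)<\alpha_{\rm fc}(b)\le\alpha_{\rm fb}(b)$.*
3. *For all $b>0$,*
$$\frac12\cdot\frac{\sigma^2}{\sigma^2+V}\,e^{-bV/\sigma^2}\ \le\ 1-\frac V2\,\alpha_0(b)\ \le\ \frac{\sigma^2}{\sigma^2+V}\,e^{-bV/\sigma^2}.$$

The proof is in Appendix A. Part 1 gives the exchange rate between the stores: on the $k$th piece, one nat of memory is worth $k/C'$ units of battery. Part 3 shows that, without feedback, the return on extra battery decays exponentially on the scale $M\approx\sigma^2K/(C'V)$.

## IV. Numerical Evaluation

We evaluate the limiting formulas for $\sigma^2=V$. Then $v_k/V=2,\ 3.414,\ 4.686,\ 5.890,\dots$ and $b_k=0.414,\ 0.686,\ 0.890,\ 1.055,\dots$ for $k=1,2,3,4,\dots$

| $b$ | optimal $k$ | $V\alpha_0$ | $V\alpha_{\rm fc}$ | $V\alpha_{\rm fb}$ |
|---|---|---|---|---|
| 0.25 | 1 | 1.250 | 1.25 | 1.25 |
| 0.50 | 2 | 1.464 | 1.50 | 1.50 |
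| 0.75 | 3 | 1.601 | 1.75 | 1.75 |
| 1.00 | 4 | 1.698 | 2.00 | 2.00 |
| 2.00 | 16 | 1.895 | 2.00 | 3.00 |

At $b=2$ the node without feedback is within about 5% of its ceiling, while the exponent with feedback continues to grow linearly.

## V. Conclusions

We determined the heavy-traffic loss exponent of an energy harvesting node on a Gaussian channel when queueing and coding share one finite memory. With feedback, memory and battery are interchangeable at a fixed rate. Without it, they are interchangeable at that rate only up to a threshold, and the channel dispersion sets a memory requirement that no battery removes. The exponent at a fixed load below capacity, and the effect of limiting the receiver's memory, are not determined here.

## Appendix A: Proofs of Lemma 1 and Theorem 4

*Proof of Lemma 1.* By homogeneity take $\alpha=1$, and write $i_1=x^2$ and $c_1=y^2$ with $x^2+y^2=1$. By induction, the terms with $j\ge2$ contribute at most $v_{k-1}y^2$, and this is attained. It remains to maximize $(\sigma x+\sqrt Vy)^2+v_{k-1}y^2$. This quadratic form has the matrix
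$$\begin{pmatrix}\sigma^2&\sigma\sqrt V\\ \sigma\sqrt V&V+v_{k-1}\end{pmatrix}.$$
Its characteristic equation is (5), and its top eigenvector has positive entries. ∎

*Proof of Theorem 4.* Let $d_k=v_k-v_{k-1}$. The matrix above shows that $v_k>\sigma^2$, and (5) reads
$$V=d_k(1-\sigma^2/v_k). \tag{6}$$
Hence $d_k>V$, $v_k$ increases to infinity, and $d_k$ decreases strictly.

We have $(k+b)/v_k\le(k+1+b)/v_{k+1}$ exactly when $b\le v_k/d_{k+1}-k$. This threshold is $0$ at $k=0$. By (6), its $k$th increment is
$$v_k\Big(\frac1{d_{k+1}}-\frac1{d_k}\Big)=\frac{\sigma^2}V\Big(1-\frac{v_k}{v_{k+1}}\Big),$$
so the threshold equals $b_k$. Since $1-v_k/v_{k+1}\ge V/((k+1)v_1)$, we have $b_k\to\infty$. This proves part 1.

For part 3, put $w=v_k/v_1$ and $z=bV/\sigma^2$. Summing (6) gives
$$kV=v_k-\sigma^2\Big(1+\sum_{j=2}^k\frac{d_j}{v_j}\Big)=v_k-\sigma^2(1+\ln w-\epsilon_k).$$
Here $\epsilon_k=\sum_{j=2}^kf(d_j/v_{j-1})$, and $f(x)=\ln(1+x)-x/(1+x)$ is nonnegative and increasing. Since $d_j/v_{j-1}\le1/(j-1)$,
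$$0\le\epsilon_k\le\ln k-\sum_{j=2}^k\frac1j<\frac12.$$
Therefore
$$1-\frac{V(k+b)}{v_k}=\frac{\sigma^2}{v_1}\cdot\frac{1+\ln w-\epsilon_k-z}{w}.$$
The last fraction is at most $e^{-z}$, because $1+u\le e^u$. As $v_{k+1}\le2v_k$, some $k$ has $w\in[e^{z+1/2},2e^{z+1/2}]$. For this $k$ the fraction is at least $e^{-z}(1+\ln2)/(2\sqrt e)>e^{-z}/2$. This proves part 3.

Part 2 follows, since $\alpha_{\rm fb}$ is the term with $k=1$ and $\alpha_0<2/V$. ∎

## Appendix B: Converse Proofs for Theorems 1–3

All error terms in this appendix are uniform over schemes and window positions. Note that $\ln K=o(N)$ and $N=o(K)$.

Fix $\tau,c>0$ and a window $W$ of $n=\lfloor\tau K/\delta\rfloor$ consecutive slots. Write
$$A_W=\sum_{t\in W}(a(t)-\lambda),\qquad R_W=\sum_{t\in W}r(t),\qquad \mathcal E_W=\sum_{t\in W}X(t)^2.$$
Let $\mathrm{err}_W$ be the event that some symbol arriving in $W$ is estimated wrongly.

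Let $Q$ be an input law with density $\Lambda=dQ/dP$ and $D(Q\|P)=O(N)$. Let $\tilde Q$, with expectation $\tilde{\mathbb E}$, be the law of the system when the inputs follow $Q$ and the channel in $W$ is replaced by
$$Y=(1-\beta)X+\sqrt{1+\nu}\,Z,\qquad \beta=\frac{\varphi}{1+\mu},\quad \nu=\frac{\varphi\mu}{1+\mu},\quad \varphi=\delta\sqrt{\frac{2c}{V\tau}}.$$
With $g=(1-\beta)^2/(1+\nu)$, direct expansion gives
$$nC'\mu(1-g)=K\sqrt{2V\tau c}+o(K),\qquad n\Big(\frac{\beta^2\mu}2+\frac{\nu^2}4\Big)=cN+o(N). \tag{7}$$
By (3), the inequality $\theta\,\tilde{\mathbb E}A_W\le D(Q\|P)+\ln\mathbb Ee^{\theta A_W}$ with $\theta=\pm\sqrt{(1+D(Q\|P))/n}$ yields
$$|\tilde{\mathbb E}A_W|=O\big(\sqrt{n(1+D(Q\|P))}\big)=O(K). \tag{8}$$

The next two lemmas hold in all three models.

**Lemma 2.** *If $\tilde Q(\mathrm{err}_W)\le1/K$, then*
$$C'(\tilde{\mathbb E}\mathcal E_W-n\mu)\ge\tilde{\mathbb E}A_W+K\big(\sqrt{2V\tau c}-\tau-1\big)-o(K).$$

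*Proof.* Let $\mathcal G$ consist of all headers and harvests, together with the data and noise outside $W$. Then $\mathcal G$, the outputs $Y_W$, and the memory state just after $W$ determine all channel outputs, and hence all estimates. Fano's inequality under $\tilde Q$ gives
$$H(U_W\mid\mathcal G)\le I(U_W;Y_W\mid\mathcal G)+K+\ln2+\frac nK\ln|\mathcal U|.$$
The last term is $O(1/\delta)=o(K)$.

Under $P$, the conditional probability of $U_W$ given $\mathcal G$ is $\exp(-\sum_Wa(t))$. The chain rule for divergence therefore gives
$$H(U_W\mid\mathcal G)\ge n\lambda+\tilde{\mathbb E}A_W-D(Q\|P).$$
Each $X(t)$ is determined by $\mathcal G$, $U_W$ and the earlier outputs. The Gaussian maximum-entropy bound and the tangent to $C$ at $\mu$ then give
$$I(U_W;Y_W\mid\mathcal G)\le\sum_{t\in W}C\big(g\,\tilde{\mathbb E}X(t)^2\big)\le nC(\mu)+gC'(\tilde{\mathbb E}\mathcal E_W-n\mu)-nC'\mu(1-g).$$
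Combining these bounds with (7) proves the claim with an extra factor $g$ on the left. The right side is $O(K)$ by (8), and $g\to1$, so the factor can be removed. ∎

**Lemma 3.** *Suppose that $\tilde Q(\mathrm{err}_W)>1/K$, and that $\mathcal E_W\le\bar{\mathcal E}$ almost surely for some function $\bar{\mathcal E}$ of the inputs. For fixed $\epsilon\in(0,1)$ there is a deterministic $\chi=O(\delta^2)$, $\chi\ge0$, such that*
$$-\ln\mathbb P(\mathrm{err}_W)\le(1+\epsilon)cN+\frac1\epsilon\ln\mathbb E\big[\Lambda^{1+\epsilon}e^{\chi(\bar{\mathcal E}-n\mu)}\big]+o(N).$$

*Proof.* Let $L_t$ be the likelihood ratio of the modified channel to the true channel in slot $t$. Given the inputs and the past, a Gaussian integral gives
$$\mathbb E L_t^{1+\epsilon}=(1+\nu)^{-\epsilon/2}(1-\epsilon\nu)^{-1/2}e^{\chi X(t)^2},\qquad \chi=\frac{\epsilon(1+\epsilon)\beta^2}{2(1-\epsilon\nu)}.$$
The prefactor is $\exp(\epsilon(1+\epsilon)\nu^2/4+O(\delta^3))$. Dividing each $L_t^{1+\epsilon}$ by its conditional mean and multiplying over $W$ gives a variable of mean one given the inputs. With $\tilde\Lambda=\Lambda\prod_WL_t$, the bound $\mathcal E_W\le\bar{\mathcal E}$ and (7) therefore yield
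$$\mathbb E\tilde\Lambda^{1+\epsilon}\le e^{\epsilon(1+\epsilon)cN+o(N)}\,\mathbb E\big[\Lambda^{1+\epsilon}e^{\chi(\bar{\mathcal E}-n\mu)}\big].$$
Hölder's inequality, in the form $\tilde Q(\mathrm{err}_W)^{1+\epsilon}\le\mathbb P(\mathrm{err}_W)^\epsilon\,\mathbb E\tilde\Lambda^{1+\epsilon}$, completes the proof. ∎

*Converse for Theorem 1.* Fix $k$ and $\alpha>2(k+b)/v_k$. Take the maximizing $i_j,c_j$ in Lemma 1 and set $\tau_j=(\sigma\sqrt{i_j}+\sqrt{Vc_j})^2/2$. Then
$$\sum_{j=1}^k\tau_j>k+b,\qquad \sigma\sqrt{2\tau_ji_j}+\sqrt{2V\tau_jc_j}=2\tau_j. \tag{9}$$
Starting at any time $t_0$, take consecutive windows $W_j=(t_{j-1},t_j]$ of lengths $n_j=\lfloor\tau_jK/\delta\rfloor$. Define
$$\Xi_j=A_{W_j}-C'(R_{W_j}-n_j\mu),\qquad \theta_j=\delta\sqrt{\frac{2i_j}{\sigma^2\tau_j}},\qquad \Lambda_j=\prod_{l\le j}\frac{e^{\theta_l\Xi_l}}{\mathbb E[e^{\theta_l\Xi_l}\mid\mathcal F_{t_{l-1}}]}.$$
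Let $Q_j$ have density $\Lambda_j$. Let $\tilde Q_j$, with expectation $\tilde{\mathbb E}_j$, also modify the channel in $W_j$ alone, using the parameters $\tau_j,c_j$.

Since $n_l\theta_l^2\sigma^2/2=i_lN+o(N)$, applying (3) one window at a time gives, for any $\chi=O(\delta^2)$,
$$\ln\mathbb E\big[\Lambda_j^{1+\epsilon}e^{\chi(R_{W_j}-n_j\mu)}\big]\le\epsilon(1+\epsilon)(i_1+\dots+i_j)N+o(N). \tag{10}$$
Taking $\chi=0$ shows that $D(Q_j\|P)=O(N)$.

The conditional log moment generating function of $\Xi_j$ is convex and equals $n_j\theta^2\sigma^2/2+o(N)$ uniformly for $\theta=O(\delta)$. Its derivative at $\theta_j$ is therefore $n_j\theta_j\sigma^2+o(K)$, so
$$\tilde{\mathbb E}_j\Xi_j=K\sigma\sqrt{2\tau_ji_j}+o(K). \tag{11}$$

Suppose that $\tilde Q_j(\mathrm{err}_{W_j})\le1/K$ for every $j$. Lemma 2, (9) and (11) then give
$$C'\,\tilde{\mathbb E}_j[\mathcal E_{W_j}-R_{W_j}]\ge K(\tau_j-1)-o(K).$$
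Without feedback or a forecast, $\mathcal E_{W_j}-R_{W_j}$ is $\mathcal F_{t_j}$-measurable. The laws $Q_j$ and $Q_k$ agree on $\mathcal F_{t_j}$, so all $k$ expectations may be taken under $Q_k$. By (1), $\sum_j(\mathcal E_{W_j}-R_{W_j})\le M$. Summing gives $b\ge\sum_j\tau_j-k-o(1)$, which contradicts (9) for large $K$.

Thus Lemma 3 applies to some $W_j$, with $\bar{\mathcal E}=M+R_{W_j}$. Using (10), $\chi M=o(N)$ and $i_1+\dots+i_j+c_j=\alpha$, we obtain
$$\mathbb P(\mathrm{err}_{W_j})\ge e^{-(1+\epsilon)\alpha N-o(N)}.$$
Every stretch of $\sum_jn_j\le K^2$ slots therefore contains an error with at least this probability. Hence $-\ln p^*\le(1+\epsilon)\alpha N+o(N)$. Let $\epsilon\downarrow0$ and minimize over $\alpha$ and $k$. ∎

*Converse for Theorem 2.* This argument also allows a forecast. Fix $c>2/V$ and put $\tau=Vc/2>1$, so that $\sqrt{2V\tau c}-\tau-1=\tau-1$. Choose $\eta>0$ with $C'\eta<\tau-1$.

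Divide time into windows of length $n$, and let $\mathcal A_W=\{\mathcal E_W\le n\mu+\eta K\}$. Without feedback this event depends only on the inputs. By (1), the long-run average of $\mathbb E\mathcal E_W$ is at most $n\mu$. By Markov's inequality, the long-run average of $P(\mathcal A_W)$ is at least $\eta K/(n\mu+\eta K)$, which exceeds $3/K$ for large $K$. So at least a fraction $1/K$ of the windows have $P(\mathcal A_W)\ge1/K$.

For such a window take $Q=P(\cdot\mid\mathcal A_W)$. Then $\Lambda\le K$, and (8) gives $\tilde{\mathbb E}A_W=o(K)$. The conclusion of Lemma 2 is false, so $\tilde Q(\mathrm{err}_W)>1/K$. Lemma 3 with $\bar{\mathcal E}=\mathcal E_W$ gives $\mathbb P(\mathrm{err}_W)\ge e^{-(1+\epsilon)cN-o(N)}$. Average over windows, and let $\epsilon\downarrow0$ and $c\downarrow2/V$. ∎

*Converse for Theorem 3.* The converse for Theorem 1 used the absence of feedback and forecasts only to put the $k$ expectations under one law. For $k=1$ this step is unnecessary, since $\mathcal E_W-R_W\le M$ also holds under $\tilde Q_1$. This gives the bound $2(1+b)/v_1$ in both models. The preceding proof gives the bound $2/V$ with a forecast. ∎

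## Appendix C: Achievability Proofs for Theorems 1–3

We treat the three models together. Let $w_k=v_k$ in the basic model, $w_k=v_1$ with feedback, and $w_k=\sigma^2+kV$ with a forecast. In each case the claimed limit is $2\inf_k(k+b)/w_k$.

Fix $\alpha>0$ below this limit, and $\epsilon\in(0,1)$ with $\alpha w_k/2\le(1-\epsilon)(k+b)$ for all $k$. Set $\eta=\epsilon\min\{1,b\}/32$ and $\kappa=1-16\eta$, and fix an integer $k_0>2b/\epsilon$. Then
$$\frac{\alpha w_k}2-k\kappa\le b-6\eta\quad(k\ge1),\qquad \frac{\alpha w_{k_0}}2-k_0\kappa<0. \tag{12}$$
A constant $h\in(0,\eta)$ is chosen in Lemma 4. Given $h$, choose an integer $L$ such that
$$\sqrt{2v_1\alpha\tau}-\tau+b\le-4\qquad\text{for all }\tau\ge Lh. \tag{13}$$

Group slots into *blocks* of length $\ell=\lfloor K\sqrt{(\ln K)/N}\rfloor$. Group blocks into *frames* of $m\sim hK/\delta$ slots. Then
$$\ell=o(K),\qquad m\le K^2,\qquad (m/\ell)\ln K=o(K). \tag{14}$$
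The scheme resets its memory after every *period* of $\lceil e^{\alpha N}\rceil$ frames.

### 1) The code

The allowed powers are the multiples of $K^{-3}$ in $[0,\mu+1]$; there are at most $K^4$ of them. The trellis has $J=\lceil e^{(1-\eta)K}\rceil$ states. A *branch* is a triple consisting of a state, a data block in $\mathcal U^\ell$, and a power $e$.

For each block of the period and each branch, independently draw a uniform next state and a codeword $x\in\mathbb R^\ell$. The codeword has law $\mathcal N(0,eI)$ conditioned on $\ell e-1\le\|x\|^2\le\ell e$, and $x=0$ if $e=0$. The conditioning event has probability $\Omega(\ell^{-1/2})$, which exceeds $1/K$ for large $K$.

In each block the node uses the branch given by its current trellis state, the data collected in the previous block, and the power chosen below. It sends that codeword and moves to that next state. The sequence of these branches is the *true path*.

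Define the information density
$$\imath_e(x,y)=\ell C(e)+\frac{\|y\|^2}{2(1+e)}-\frac{\|y-x\|^2}2.$$
For every fixed $y$, the mean of $e^{\imath_e(x,y)}$ under $x\sim\mathcal N(0,eI)$ is one. So a random codeword satisfies
$$\mathbb E\,e^{\imath_e(x,y)}\le K. \tag{15}$$
For the transmitted codeword,
$$\imath_e(X,Y)=\ell C(e)-\sum_tz(t)+O(1),\qquad z(t)=\frac{e(Z(t)^2-1)-2X(t)Z(t)}{2(1+e)}, \tag{16}$$
where the sum is over the block.

### 2) The energy management rule

For frame $j$, define
$$\xi_j=\frac1K\sum_{t\in\text{frame }j}\big(a(t)-\lambda-C'(r(t)-\mu)\big),\qquad \zeta_j=\frac1K\sum_{t\in\text{frame }j}z(t).$$
Write $\xi(s,t]$ and $\zeta(s,t]$ for the sums over frames $s+1,\dots,t$. Let $I_t$ be the sum of $\xi_j^2/(2\sigma^2h)$ over $t-k_0L<j\le t$. With a forecast, sum over $|j-t|\le k_0L$ instead. Frames outside the current period contribute zero.

For $0<t-s\le L$, define the *noise margin*
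$$\bar\zeta(s,t]=\begin{cases}\zeta(s,t],&\text{with feedback},\\[2pt] \sqrt{2V(t-s)h\,(\alpha-I_t)^+},&\text{otherwise},\end{cases}$$
and the *link value*
$$\lambda(s,t)=\xi(s,t]+\bar\zeta(s,t]-(t-s)h-\kappa.$$
A *chain* ending at $t$ is a sequence $t_0<\dots<t_k=t$ with $0\le k\le k_0$ and steps at most $L$. Its value is $\sum_q\lambda(t_{q-1},t_q)$, which is zero if $k=0$. The *draw* $D_t$ is the largest value of a chain ending at $t$. It is a fixed continuous function of boundedly many frame sums, all available to the node at the end of frame $t$.

The node keeps a battery counter $\hat B$, reset to zero in each period. Let $y=C'\hat B/K$, and let $y_j$ be its value after frame $j$. The node sets the target $y_j^*=b-3\eta-D_j$, clipped to $[3\eta,b-3\eta]$. In frame $j+1$ it plans the power
$$e=\mu+\frac{K(y_j-y_j^*)}{C'm}=\mu+O(\delta), \tag{17}$$
rounded to the grid. In the first frame of a period it plans the power $\mu$, also rounded.

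If $\hat B<\ell e$ at the start of a block, the block is *silent* and uses power zero. After each block, with $e$ the power actually used,
$$\hat B\leftarrow\min\{\lfloor M\rfloor,\hat B+\hat R\}-\ell e.$$
Here $\hat R$ is the block's harvest with each term rounded down to a multiple of $K^{-3}$. The block is *truncated* if $\hat B+\hat R>\lfloor M\rfloor$.

Over a block, (1) takes the true battery from $B$ to at least $\min\{M,B+\sum r\}-\|x\|^2$. By induction $0\le\hat B\le B$ at block boundaries. Hence the energy constraint always holds.

The running sums are stored on the grid $K^{-3}\mathbb Z$ and saturate at $\pm K^3$. On the good event defined below they do not saturate, and rounding changes each frame sum and each $D_j$ by $o(1)$.

The node stores one branch, the data block being collected, boundedly many counters, and a clock for the period. This takes
$$(1-\eta)K+O(\ell)+O(\ln K)+\alpha N\le K$$
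nats for large $K$. The clock is included, so the maps are time-invariant.

### 3) The decoder

To decode a block $q_0$ in frame $j_0$, the receiver considers all trellis paths, from any initial state, over the frames within distance $L+2$ of $j_0$. The *deficit* of a path on an interval of blocks is
$$\Delta=\frac1K\sum_q\big(a_q(u_q)-\imath_{e_q}(x_q,Y_q)+5\ln K\big).$$
Here $u_q,e_q,x_q$ belong to the path's branch in block $q$, and $a_q(u)$ is the negative log probability of $u$ given the corresponding headers.

A path is *admissible* if $\Delta\le1-2\eta$ on every interval, and $\Delta\le-2$ on every interval at least $L+2$ frames long. The receiver outputs the data in block $q_0$ of any admissible path, and guesses if there is none. The delay is $O(K/\delta)$.

### 4) Error analysis

Let $F=2(k_0+1)L+6$, and suppose that $j_0$ is more than $F$ frames from both ends of its period. Call a frame *regular* if the sums of $a(t)-\lambda$, of $C'(r(t)-\mu)$ and of $z(t)$ over each of its subintervals are at most $\eta K$ in absolute value. The *good event* is that all frames within distance $F$ of $j_0$ are regular and
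$$\sum_{|j-j_0|\le F}\Big(\frac{\xi_j^2}{2\sigma^2h}+\frac{\zeta_j^2}{2Vh}\Big)<\alpha. \tag{18}$$

**Lemma 4.** *For a sufficiently small constant $h$, the good event fails with probability at most $e^{-\alpha N+o(N)}$.*

*Proof.* Given the inputs, the code and the past noise, for $\theta=O(\delta)$,
$$\ln\mathbb Ee^{\theta z(t)}=\theta^2\,\frac{e^2+2X(t)^2}{4(1+e)^2}\,(1+O(\delta)).$$
Since $\|x\|^2\le\ell e$ and $e\le\mu+O(\delta)$, these terms sum over a frame to at most $(1+o(1))m\theta^2V/2$.

Apply this bound and (3) with $|\theta|$ a small constant multiple of $\delta\eta/h$. Chernoff's inequality and a union bound over subintervals show that a frame is irregular with probability at most $K^{O(1)}e^{-c_1\eta^2N/h}$. The constant $c_1>0$ depends only on the model. Choose $h<\eta$ with $c_1\eta^2/h>\alpha$.

Next, condition on the inputs to integrate out the noise, and then apply (3) frame by frame. For fixed real numbers $s_j,s_j'$ this gives
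$$\ln\mathbb E\exp\Big(N\sum_j(s_j\xi_j+s_j'\zeta_j)\Big)\le\frac{Nh}2\sum_j(\sigma^2s_j^2+Vs_j'^2)+o(N).$$
For any $\alpha'<\alpha$, the complement of the ellipsoid (18) is covered by finitely many half-spaces tangent to the ellipsoid of level $\alpha'$. By Chernoff's inequality each has probability at most $e^{-\alpha'N+o(N)}$. Let $\alpha'\uparrow\alpha$. ∎

Define
$$G_t=\sum_{j\le t}(\xi_j+\zeta_j-h)-D_t.$$

**Lemma 5.** *On the good event, for $s<t$ within distance $L+5$ of $j_0$, we have $D_s,D_t\in[0,b-6\eta]$ and $G_t-G_s\le\kappa$. If $t-s\ge L$, then $G_t-G_s\le-4$.*

*Proof.* We first show that a chain with $k\ge1$ links has value at most $\alpha w_k/2-k\kappa$. Let link $q$ span $\tau_q/h$ frames, and let $i_q$ be the sum of $\xi_j^2/(2\sigma^2h)$ over them. By Cauchy–Schwarz, the sum of $\xi_j$ over this link is at most $\sigma\sqrt{2\tau_qi_q}$. We use the inequality $x\sqrt{2\tau}-\tau\le x^2/2$ in each of three cases.

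- *Basic model.* We have $I_{t_q}\ge i_1+\dots+i_q$, and this sum is less than $\alpha$. So link $q$ has value at most $\frac12(\sigma\sqrt{i_q}+\sqrt{Vc_q})^2-\kappa$, with $c_q$ as in Lemma 1. That lemma gives the bound.
- *Forecast.* We have $I_{t_q}\ge I:=\sum_{l=1}^ki_l$ for every $q$. The Minkowski and Cauchy–Schwarz inequalities give
$$\sum_q\big(\sigma\sqrt{i_q}+\sqrt{V(\alpha-I)}\big)^2\le\big(\sigma\sqrt I+\sqrt{kV(\alpha-I)}\big)^2\le\alpha(\sigma^2+kV).$$
- *Feedback.* Let $\rho_q$ be the part of the sum (18) belonging to link $q$. The link has value at most $\sqrt{2v_1\tau_q\rho_q}-\tau_q-\kappa\le v_1\rho_q/2-\kappa$, and $\sum_q\rho_q<\alpha$.

By (12), the draws lie in $[0,b-6\eta]$, and a maximizing chain has fewer than $k_0$ links. It can therefore be extended by one link, so $D_t\ge D_s+\lambda(s,t)$ whenever $t-s\le L$.

Also $\zeta(s,t]\le\bar\zeta(s,t]$. This is immediate with feedback. Otherwise (18) gives $\zeta(s,t]^2/(2V(t-s)h)\le\alpha-I_t$. The two inequalities together give $G_t-G_s\le\kappa$ for $t-s\le L$.

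For $\tau=(t-s)h\ge Lh$, (18) gives $G_t-G_s\le\sqrt{2v_1\alpha\tau}-\tau+b$. This is at most $-4$ by (13). ∎

**Lemma 6.** *On the good event, the true path is admissible for all large $K$.*

*Proof.* We first track the battery counter. In a regular frame $j+1$, compare $y$ at block boundaries with the straight line from $y_j$ to $y_j^*$. Their difference starts at zero.

By (17), the difference rises by at most $\eta+o(1)$ over any run of blocks that are not silent. Just after a silent block, $y=o(1)$, so the difference is at most $o(1)$. Likewise, it falls by at most $\eta+o(1)$ over any run of blocks that are not truncated. Just after a truncated block, $y=b-o(1)$, so the difference is at least $-o(1)$.

Thus $y$ stays within $\eta+o(1)$ of the line, and
$$|y_{j+1}-y_j^*|\le\eta+o(1). \tag{19}$$
The targets lie in $[3\eta,b-3\eta]$. In a regular frame that follows another regular frame, $y$ therefore stays in $[\eta-o(1),b-\eta+o(1)]$. Such a frame has no silent or truncated blocks.

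Let $\Phi(x)$ be the cumulative deficit of the true path at the block boundary $x$, with time measured in frames. In the decoding range, use (14), (16) and
$$C(e)=\lambda+\delta+C'(e-\mu)+O(\delta^2).$$
The one-block delay of the data contributes $O(\ell/K)=o(1)$. Energy balance for the counter then gives, at integer $j$ and up to a constant independent of $j$,
$$\Phi(j)=\sum_{i\le j}(\xi_i+\zeta_i-h)+y_j+o(1).$$
By Lemma 5 and (19), $y_j$ is within $\eta+o(1)$ of $b-3\eta-D_{j-1}$. Regularity gives $|\xi_j+\zeta_j|\le3\eta$. So, up to a constant, $\Phi(j)$ is within $4\eta+h+o(1)$ of $G_{j-1}$.

Inside a frame the power is constant. By regularity of the sums of $a-\lambda$ and $z$, the function $\Phi$ is within $2\eta+o(1)$ of its chord. Let $\bar G$ be the piecewise linear interpolation of $G$. Since $h<\eta$, up to a constant,
$$|\Phi(x)-\bar G(x-1)|\le7\eta.$$

By Lemma 5, $\bar G$ rises by at most $\kappa$ on any interval, and by at most $-4$ on any interval of length at least $L+2$. The corresponding deficits are at most $\kappa+14\eta=1-2\eta$ and $-4+14\eta<-2$. ∎

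**Lemma 7.** *The probability that some admissible path has the wrong data in block $q_0$ is at most $K^{O(1)}e^{-\eta K}$.*

*Proof.* Condition on the inputs, the noise, and the code entries on the true path. The node reads no other entries, even with feedback. The other entries therefore remain independent with their original laws.

Fix an interval of blocks and an initial state. Consider the paths from that state whose branch differs from the true branch in every block of the interval. In each block, $\sum_ue^{-a_q(u)}=1$, there are at most $K^4$ powers, and (15) holds. Taking expectations one block at a time gives
$$\mathbb E\sum_{\text{paths}}e^{-K\Delta}\le1.$$
If the final state is also prescribed, the bound improves to $1/J$, because the last next state is uniform and independent of the codewords.

Given an admissible path with wrong data in block $q_0$, take the maximal interval containing $q_0$ on which all its branches differ from the true ones. There are two cases.

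- If the interval reaches neither end of the decoding range, the path starts and ends it in the true states, and $\Delta\le1-2\eta$. By Markov's inequality, such a path exists with probability at most $e^{(1-2\eta)K}/J\le e^{-\eta K}$.
- Otherwise the interval is at least $L+2$ frames long, so $\Delta\le-2$. Summing over initial states, such a path exists with probability at most $Je^{-2K}\le e^{-K}$.

There are $K^{O(1)}$ intervals. ∎

Since $N=o(K)$, Lemmas 4, 6 and 7 bound the error probability of block $q_0$ by $e^{-\alpha N+o(N)}$. The data near the ends of a period form a fraction $O(e^{-\alpha N})$, and we count them as lost.

Some realization of the code does at least as well as the average over one period. Use it in every period. By stationarity and the reset, all periods have the same error probabilities. The loss probability is thus at most $e^{-\alpha N+o(N)}$. Letting $\alpha$ increase to the claimed limit proves achievability in Theorems 1 and 3.

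Finally, suppose that $M/K\to\infty$. For any fixed $b$, the node can run the basic scheme designed for a battery of size $bK/C'$, because its counter remains a lower bound on the true level. By part 3 of Theorem 4, $\alpha_0(b)\to2/V$ as $b\to\infty$. This completes the proof of Theorem 2. ∎
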